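# Self-Coalescing in Paths of EEE Interfaces with Hysteresis

Claude

*Autonomous unpublished manuscript*

## Abstract

Many Energy Efficient Ethernet (EEE) interfaces stay awake for a hysteresis time after their queue drains. On an isolated link with Poisson traffic this only wastes energy, and a known remedy is to pre-coalesce frames at the source. In this paper we ask whether the links of a path can do that job for one another. We consider $n$ links of equal rate in series, with no cross traffic, constant frame sizes (or cut-through forwarding) and a common wake-up timer no shorter than the sleep transition. We show that, with a common hysteresis, the same frames wake every link, while each link packs the traffic more tightly for the next. For Poisson arrivals we obtain the sleeping time and the mean delay at every hop in closed form.

Hysteresis then turns out to be useful. For a fixed Poisson load and large $n$, the power that the path draws in excess of ideal links is linear in $n$ without hysteresis. It is of order $\sqrt{n\log n}$ with the best common hysteresis, $n^{1/2+o(1)}$ with the best value for each link, and of order $n^{1/3}$ if the value may change between idle periods. We find the exact leading constants of the $\sqrt{n\log n}$ and $n^{1/3}$ laws. The latter cannot be improved even with knowledge of future arrivals.

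## 1. Introduction

EEE interfaces save energy by entering a low power idle (LPI) mode between transmissions [1, 2]. Every visit to this mode costs two transitions at full power, so it pays to send frames in bunches [3]. Rodríguez-Pérez et al. [4] observed that commercial devices are often badly suited to this. Their coalescing timer may last only a few microseconds, and they wait for a much longer *hysteresis* time before going to sleep. Those authors modeled one such interface and concluded that zero hysteresis is the best setting for energy. Where it is unavailable, they proposed a *pre-coalescer* that forms the bunches before they reach the interface.

An EEE link, however, also holds back the frame that wakes it while later frames catch up. It is therefore a small pre-coalescer for the link that follows. *Do these small effects add up along a path, and how far can they replace a real pre-coalescer?*

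This paper answers the question for $n$ links of equal rate with no cross traffic, constant forwarding latency and a common timer $d\ge T_S$. Here $T_S$ and $T_W$ are the sleep and wake-up transition times, and we write

$$T=T_S+T_W,\qquad w=d+T_W\ge T .$$

The effects do add up, but only in the presence of hysteresis. We call this *self-coalescing*.

Our first contribution is an exact energy and delay model for every hop under Poisson traffic. With the aggressive hardware settings of [4] and a 10% load, the first link sleeps 18% of the time and the fifth one 44%.

Our second contribution is to determine how much can be gained by tuning the hysteresis. Table 1 shows the results in terms of the *waste* of the path. This is the fraction of idle time not spent in LPI, added over all the links.

**Table 1.** Minimum waste as $n\to\infty$, for Poisson traffic of fixed rate $\lambda$ and fixed $T$ and $w$

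| Hysteresis | Waste |
|---|---|
| None | $nT/(w+\lambda^{-1})$ |
| One value for the whole path | $(1+o(1))\sqrt{2n\ln n/(\lambda w)}$ |
| One value per link | between $\frac{T}{12w}\sqrt{n/\ln n}$ and $(2+o(1))\sqrt{nT/w}$ |
| One value per link and idle period | $(1+o(1))\,(6nT^2/w^2)^{1/3}$ |

These are limits for long paths, but hysteresis can already beat its absence on five links.

Section 2 reviews earlier work, and Section 3 sets up the path model. Section 4 solves it for a common hysteresis, and Section 5 proves the laws in Table 1. Section 6 evaluates the formulas for 10 Gb/s links, and Section 7 concludes.

## 2. Related Work

Coalescing on a single EEE link is well understood. There are queueing models for timers and counters [5, 6], as well as bounds on the savings attainable for a given mean delay [7]. The closest work to ours is [4], which adds hysteresis to the single-link model and studies a pre-coalescer followed by one interface. Its formula for an isolated link with $d\ge T_S$ is the first-hop case of Theorem 2 below.

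Links in series are analyzed in [8], for delay only, and with neither hysteresis nor a timer. With constant frame sizes, every link after the first then adds exactly $T_W$ to every frame, so the traffic pattern stops evolving. The idea that a device can help its neighbor appears in James and Carlsson [9]. They found in trace-driven simulations that the energy saving policy of a router can improve the savings of the next one. Forming bursts at the network edge so that inner links can sleep goes back at least to Nedevschi et al. [10]. We know of no earlier per-hop solution for links with hysteresis, nor of bounds on the best that such a path can achieve.

Aggregation on chains has also been studied as an online problem [11]. There a node chooses how long to hold a message. Our links have no such choice, since they only decide when to fall asleep. Finally, the distribution used in Section 4.2 is the classical one of the wait for a long gap in a Poisson stream [12]. We derive the facts that we need about it.

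## 3. Path Model

Frames traverse FIFO links $1,\dots,n$ of equal rate, all of them initially in LPI. A frame becomes available to link $k+1$ a constant time after link $k$ starts to send it. This holds for store-and-forward switches with constant frame sizes, and for cut-through switches with any sizes. We shift the clocks so that these constants are zero. Except in Section 4.1, frames enter the path as a Poisson process of rate $\lambda$, with i.i.d. sizes independent of the arrivals and load $\rho<1$.

Each link works as in [4]. When it runs out of frames it waits for a hysteresis time, and a frame arriving within that time, endpoints included, is sent at once. Otherwise the link goes to sleep, and it starts to wake up $d$ seconds after the next arrival. Since $d\ge T_S$, the frame that wakes a link always waits exactly $w$. The hardware settings evaluated in [4] meet this condition, with $d=6$ µs and $T_S=2.88$ µs.

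### 3.1. Gap Dynamics

Place a fictitious always-on link 0 in front of the path. This changes nothing, because a frame that waits at link 0 is handed over when link 0 finishes its predecessor, which is no later than link 1 does.

We call the busy periods of link 0 *trains* and number them $0,1,\dots$. The frames of a train reach each link back to back and leave it in the same way. Let $x_i^k$ be the waiting time of train $i$ at link $k$, so that $x_0^k=w$. Let $G_i^k$ be the length of *gap* $i$, the silence between trains $i-1$ and $i$ on link $k$. The $G_i^0$ are i.i.d. exponential with rate $\lambda$, and are independent of the contents of the trains.

Let $h_i^k\in[0,\infty]$ be the hysteresis that link $k$ applies after train $i-1$. Train $i$ arrives $G_i^{k-1}-x_{i-1}^k$ seconds after the link finishes train $i-1$. If this exceeds $h_i^k$, the link *sleeps* in gap $i$, and

$$x_i^k=w,\qquad G_i^k=G_i^{k-1}-x_{i-1}^k+w. \tag{1}$$

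Otherwise it *bridges* the gap, and

$$x_i^k=(x_{i-1}^k-G_i^{k-1})^+,\qquad G_i^k=(G_i^{k-1}-x_{i-1}^k)^+ . \tag{2}$$

In both cases $0\le x_i^k\le w$ and $G_i^k=G_i^{k-1}+x_i^k-x_{i-1}^k$. Three properties follow.

- **(P1)** A link changes a gap by at most $w$. It lowers $\sum_{i\le m}G_i$ by an amount in $[0,w]$.
- **(P2)** A gap in which the link sleeps does not shrink, and comes out longer than $h_i^k+w$. The link sleeps in every gap that comes in longer than $h_i^k+w$.
- **(P3)** A bridged gap does not grow, and comes out no longer than $h_i^k$. A *closed* gap, one of length zero, stays closed.

Suppose that link $k$ sleeps in gap $a$ (or $a=0$), bridges gaps $a+1,\dots,b-1$ and sleeps in gap $b$. We call gaps $a+1,\dots,b$ a *cycle*, and write $P_j^k=G_{a+1}^k+\dots+G_j^k$, with $P_a^k=0$. Induction on $j$ in (2) gives, for $a\le j<b$,

$$x_j^k=(w-P_j^{k-1})^+,\qquad P_j^k=(P_j^{k-1}-w)^+, \tag{3}$$

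and then (1) gives

$$G_b^k=G_b^{k-1}+\min\{w,P_{b-1}^{k-1}\}. \tag{4}$$

In words, the link takes up to $w$ seconds of silence from the front of each cycle and adds them to its last gap.

### 3.2. Energy Model

The *cost* $c_i^k$ of a gap on link $k$ is the part of it not spent in LPI. It equals $h_i^k+T$ if the link sleeps and $G_i^k$ if it bridges. By (P2),

$$\min\{G_i^k,T\}\le c_i^k\le G_i^k. \tag{5}$$

Shrinking a long gap is expensive, because it must be bridged many times. Let $\psi(y)=\big((y-2w)^+\big)^2/(2w)$. If link $k$ shrinks gap $i$, then $c_i^k=G_i^k$, and convexity gives

$$\psi(G_i^{k-1})-\psi(G_i^k)\le w\,\psi'(G_i^k+w)=(G_i^k-w)^+\le (G_i^k-T)^+ .$$

Together with (5), this shows that in every case

$$c_i^k\ge\min\{G_i^k,T\}+\big(\psi(G_i^{k-1})-\psi(G_i^k)\big)^+ . \tag{6}$$

For the first $m$ gaps, put

$$S=\sum_{i\le m}G_i^0,\qquad A_k=\sum_{i\le m}c_i^k,\qquad A=\sum_{k=1}^n A_k .$$

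When the limit $\omega_k=\lim_m A_k/S$ exists, the normalized sleeping time of link $k$ is $\rho_{\rm LPI}^{(k)}=(1-\rho)(1-\omega_k)$. The waste of the path is

$$\mathcal W=\liminf_{m\to\infty}A/S,$$

which equals $\sum_k\omega_k$ when these limits exist. If $\sigma_{\rm LPI}$ is the normalized consumption in LPI, the path then consumes $(1-\sigma_{\rm LPI})(1-\rho)\mathcal W$ more than $n$ ideal links, which are in LPI whenever they are silent.

All statements about long-run averages hold almost surely, and our upper bounds also hold for the limit superior. We always let $m\to\infty$ before $n\to\infty$.

## 4. Self-Coalescing

Throughout this section all links use the same finite hysteresis $h$.

### 4.1. Invariance of the Wake-Ups

By (P2), a gap in which one link sleeps comes out longer than $h+w$, so the next link also sleeps in it. By (P3), a bridged gap comes out no longer than $h$, so the next link also bridges it. The cycles are thus the same on all links, and we can iterate (3) to get $P_j^k=(P_j^0-kw)^+$. Substituting this into (3) gives

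$$x_j^k=(kw-P_j^0)^+-\big((k-1)w-P_j^0\big)^+,$$

which telescopes over $k$. We have proved the following.

**Theorem 1.** *With a common hysteresis, and for any arrival sequence, all links sleep in the same gaps. The cost of a cycle $a+1,\dots,b$ on link $k$ is $h+T+(P_{b-1}^0-kw)^+$. For $a\le j<b$, the total wait of train $j$ on links $1,\dots,n$ is $(nw-P_j^0)^+$.*

Downstream links therefore make just as many transitions as the first one. They sleep more because the silence scattered through each cycle is gathered into its last gap.

### 4.2. Per-Hop Energy Model

We now average Theorem 1 over Poisson traffic. Put

$$q=e^{-\lambda h},\qquad L=e^{\lambda h}/\lambda .$$

Cycles are i.i.d., because each starts with a train that waits $w$. From the start of a cycle, the sums $P_j^0$ form a Poisson process. Link 1 closes the gaps that end in $[0,w]$. Measured from $w$, the later spacings are i.i.d. exponential, and the first one that exceeds $h$ ends the cycle.

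Let $X$ be the sum of the spacings before that one, and let $Z$ be the sum including it. Put $Y=X+h$. The cycle contains $w+Z$ seconds of silence and costs $h+T+(X-(k-1)w)^+$ on link $k$. Moreover, $Z-Y$ is exponential with rate $\lambda$ and independent of $Y$.

Summing over the number of short spacings,

$$\mathrm E[e^{-sZ}]=\frac{\frac{\lambda}{\lambda+s}\,qe^{-sh}}{1-\frac{\lambda}{\lambda+s}(1-qe^{-sh})}=\frac1{1+sLe^{sh}}, \tag{7}$$

so that $\mathrm E[Z]=L$ and $\mathrm E[Z^2]=2L(L-h)$. The Laplace transform of $u(t)=\mathrm P(Z>t)$ is $1/(s+e^{-sh}/L)$. Expanding it as a geometric series for large $s$ yields

$$u(t)=\sum_{j\ge0:\ jh\le t}\frac{(-1)^j}{j!}\Big(\frac{t-jh}{L}\Big)^j . \tag{8}$$

Hence $Lu'(t+h)=-u(t)\le-u(t+h)$ for $t>0$, and therefore

$$\int_t^\infty u(z)\,dz=Lu(t+h),\qquad u(t+h)\le e^{-t/L}. \tag{9}$$

As $Z-Y$ is an independent exponential variable, $\mathrm P(Y>t)=u(t)+u'(t)/\lambda$, with right derivatives. Evaluating this at $t+h$, and also integrating it from $t$ onward, we find for $t\ge0$

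$$\mathrm E[(Y-t)^+]=L\big(u(t+h)-qu(t)\big)=L\,\mathrm P(X>t). \tag{10}$$

In particular, for $z\ge 0$,

$$R(z):=\mathrm E[(X-z)^+]=L\big(u(z+2h)-qu(z+h)\big). \tag{11}$$

The renewal reward theorem completes the model.

**Theorem 2.** *With Poisson traffic and a common hysteresis $h$, link $k$ has $\rho_{\rm LPI}^{(k)}=(1-\rho)(1-\omega_k)$, where*

$$\omega_k=\frac{h+T+R\big((k-1)w\big)}{w+L} \tag{12}$$

*and $R$ is given by (8) and (11).*

Since $R(0)=L-h-\lambda^{-1}$, we have $1-\omega_1=(\lambda^{-1}+d-T_S)/(w+L)$. This is the formula of [4], and it decreases with $h$. Far downstream, however, $\omega_k$ falls to $(h+T)/(w+L)$, which tends to zero as $h$ grows. For $h=0$ we have $R=0$, and every link has $\omega_k=T/(w+\lambda^{-1})$. This gives the first row of Table 1.

### 4.3. Frame Delay

Let $D_n$ be the mean frame delay added by $n$ EEE links with respect to always-on links. Train contents are i.i.d. and independent of the gaps, so we may average over trains instead of frames.

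A cycle has one leading train, followed by one train for each Poisson point before the stopping time $V=w+Y$. Their mean number is $1+\lambda\mathrm E[V]=\lambda(w+L)$. By Theorem 1, their mean total wait is

$$nw+\lambda\,\mathrm E\Big[\int_0^V(nw-t)^+dt\Big]=nw\lambda(w+L)-\frac\lambda2\mathrm E[V^2]+\frac\lambda2\mathrm E\big[((V-nw)^+)^2\big].$$

For $n=1$ the left side is $w+\lambda w^2/2$. Integrating (10) shows that the last term on the right is $\lambda L\,R((n-1)w)$. Dividing by $\lambda(w+L)$ and using (12), we obtain a linear relation between delay and energy.

**Theorem 3.** *Under the assumptions of Theorem 2,*

$$D_n=\frac{w+\lambda w^2/2}{\lambda(w+L)}+(n-1)w-L(\omega_1-\omega_n). \tag{13}$$

For $h=0$ this has the form of the tandem formula in [8], with $w$ in place of $T_W$.

## 5. Tuning the Hysteresis

Hysteresis makes the first links spend energy on behalf of the later ones. We now optimize this exchange with increasing degrees of freedom. The parameters $\lambda$, $T$ and $w$ are fixed, and implied constants may depend on them.

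### 5.1. One Value for the Whole Path

Because $R$ is nonincreasing,

$$\sum_{k\ge0}R(kw)\le R(0)+\frac{\mathrm E[X^2]}{2w}\le L+\frac{L^2}{w}.$$

Adding (12) over the links then gives, for every $n$,

$$\mathcal W=\frac{n(h+T)}{w+L}+\frac{1}{w+L}\sum_{k=0}^{n-1}R(kw)\le\frac{n(h+T)}{w+L}+\frac Lw. \tag{14}$$

Choose $h$ so that $L=\sqrt{nw\ln n/(2\lambda)}$. Then $h\sim\ln n/(2\lambda)$, and the bound is asymptotic to $\sqrt{2n\ln n/(\lambda w)}$.

Conversely, consider any choice $h=h(n)$ with $\mathcal W=O(\sqrt{n\ln n})$. The first term of (14) forces $L$ to be at least of order $\sqrt{n/\ln n}$. Hence $h\ge(1-o(1))\ln n/(2\lambda)$ and $\mathrm E[X]\sim L$.

For large $n$ and $k\le L/(3w)$ we have $R(kw)\ge\mathrm E[X]-kw\ge L/2$. The second term is thus at least of order $\min\{n,L\}$, which forces $L=o(n)$.

By (7), $Z/L$ converges in law to a unit exponential variable, and so does $\min\{X,nw\}/L$. Fatou's lemma gives

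$$\sum_{k=0}^{n-1}R(kw)\ge\frac1w\int_0^{nw}R(z)\,dz\ge\frac{\mathrm E[\min\{X,nw\}^2]}{2w}\ge(1-o(1))\frac{L^2}w .$$

Therefore $\mathcal W\ge(1-o(1))\big(n\ln n/(2\lambda L)+L/w\big)$. Minimizing over $L$ matches the upper bound.

**Theorem 4.** *With Poisson traffic, the least waste attainable with a common hysteresis is $(1+o(1))\sqrt{2n\ln n/(\lambda w)}$. This is achieved by a suitable $h\sim\ln n/(2\lambda)$.*

### 5.2. One Value per Link

Now link $k$ has its own constant hysteresis $h_k$. We show that this removes the factor $\sqrt{\ln n}$ but cannot change the exponent.

#### 5.2.1. A Two-Stage Configuration

Give the first $\nu=\lceil n^{3/4}\rceil$ links the hysteresis $h$ for which $L=\sqrt{nwT}$, and give the rest none. By (14), the first stage wastes at most $(1+o(1))L/w$.

After that stage, the open gaps of a cycle are its last one and the bridged gaps with $P_j^0>\nu w$. By (9) and (10), their mean number is

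$$1+\lambda\,\mathrm E[(V-\nu w)^+]\le1+\lambda Le^{-(\nu-1)w/L}=1+o(1).$$

A link without hysteresis pays at most $T$ per open gap, and closed gaps stay closed. Consequently

$$\mathcal W\le(1+o(1))\Big(\frac Lw+\frac{nT}L\Big)=(2+o(1))\sqrt{nT/w}.$$

#### 5.2.2. Concentration of the Silence

For the lower bound we follow the quantity

$$F_k(y)=\sum_{i\le m}\min\{G_i^k,y\},\qquad y>0,$$

which is small when most of the silence lies in gaps much longer than $y$. We need two facts about it:

$$F_k(y)\le F_{k-1}(y)\quad\text{for all }y, \tag{15}$$

$$F_{k-1}(y)\le w+\frac{2w}{T}A_k\quad\text{for }y\le h_k+w. \tag{16}$$

To prove them, split the first $m$ gaps into the cycles of link $k$ and a final run of bridged gaps. The gaps of that run can only shrink. A cycle $a+1,\dots,b$ keeps its total length, so for (15) it suffices to show that its *excess* $\sum_i(G_i-y)^+$ does not decrease.

Let $\delta$ be the silence moved in (4), and assume $\delta>0$, as otherwise nothing changes. Since $G_b^k>h_k+w$, the excess of gap $b$ grows by at least $\min\{\delta,(h_k+w-y)^+\}$.

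The bridged gaps lose at most $\delta$ of excess. Only gaps $a+1,\dots,j$ among them can change, where $j<b$ is the last index with $x_{j-1}^k>0$. By (3), and because gap $j$ is bridged, their incoming lengths add up to

$$P_j^{k-1}=w-x_{j-1}^k+G_j^{k-1}\le w+h_k .$$

Their total excess was thus at most $(h_k+w-y)^+$. The loss does not exceed the gain, which proves (15).

For (16), let $N_k$ be the number of gaps in which the link sleeps, and let $A_k'$ be the cost of the bridged ones. The bridged gaps lose at most $w(N_k+1)$ in total, so

$$F_{k-1}(y)\le A_k'+w(N_k+1)+N_k(h_k+w).$$

Since $A_k=A_k'+N_k(h_k+T)$ and $T\le w$, this gives (16). If $h_k=\infty$, then $N_k=0$ and the terms containing $h_k$ are omitted.

#### 5.2.3. Lower Bound

The idea is that a path with little waste can afford few long gaps, and that filling few long gaps takes many links.

Fix a large $n$, then a large $m$, and put $g=2w+\sqrt{nwT}\le2\sqrt{nwT}$. We may assume

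$$A\le\frac{S}{24}\sqrt{nT/w}, \tag{17}$$

since otherwise $A/S$ exceeds the bound that we are proving.

Call gap $i$ *long* if $G_i^k>g$ for some $k\le n/2$. Afterwards, a long gap either stays at least $T$ on all remaining links or falls below $T$. By (6) and $\psi(g)=nT/2$, it costs at least $nT/2$ in both cases. The number $N$ of long gaps thus satisfies

$$N\le 2A/(nT). \tag{18}$$

Some link $K\le n/2$ has $A_K\le3A/n$. By (5) and (17), $F_K(g)\le gA_K/T\le S/4$. On the other hand, $F_0(g)/S\to1-e^{-\lambda g}>3/4$. The decrements $\Delta_k=F_{k-1}(g)-F_k(g)$ therefore obey

$$\sum_{k\le K}\Delta_k\ge S/2,\qquad \Delta_k\le w(N+1)\quad(k\le K). \tag{19}$$

The second inequality follows from (P1), because $F_k(g)=\sum_i G_i^k-\sum_i(G_i^k-g)^+$ and only long gaps contribute to the last sum.

Consider the $Q=\lceil\log_2(g/w)\rceil+1$ levels $g,g/2,\dots,g/2^{Q-1}$. Put $y_k=\min\{h_k+w,g\}$, and assign to link $k$ the smallest level $y\ge y_k$. Then $y\le2y_k$, and

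$$\Delta_k\le F_{k-1}(y)-F_k(y). \tag{20}$$

This is trivial for $y=g$. Otherwise $y\ge h_k+w$, so no gap longer than $y$ shrinks, and $F(g)-F(y)$ cannot decrease on link $k$.

Call link $k\le K$ *cheap* if $F_{k-1}(y_k)\le S/(8Q)$. Let $k_0$ be the first cheap link assigned to a level $y$. By (15) and (20), the decrements of all cheap links of that level add up to at most

$$F_{k_0-1}(y)\le2F_{k_0-1}(y_{k_0})\le \frac{S}{4Q}.$$

Cheap links thus contribute at most $S/4$ to the sum in (19), and at least $S/(4w(N+1))$ links are not cheap. By (16), each of these costs at least $TS/(17wQ)$ once $m$ is large. With (18), we obtain

$$A\Big(\frac{2A}{nT}+1\Big)\ge\frac{TS^2}{68\,w^2Q}.$$

We divide by $S^2$ and let $m\to\infty$, noting that $A/S^2\le n/S\to0$ and that $Q\le\ln n$ for large $n$. Together with Section 5.2.1, this proves the following.

**Theorem 5.** *With Poisson traffic and all large $n$, every choice of constants $h_1,\dots,h_n$ has $\mathcal W\ge\frac{T}{12w}\sqrt{n/\ln n}$. Some choice has $\mathcal W\le(2+o(1))\sqrt{nT/w}$.*

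### 5.3. One Value per Idle Period

Finally, we let the $h_i^k$ be arbitrary. A link may then bridge a long gap while sleeping in a shorter one, and this changes the exponent.

#### 5.3.1. Lower Bound

We use weak duality. We put a price $\mu_k$ on each second of silence on link $k$, and show that no gap can hold silence worth much more than its cost. The argument applies to each sample path, so the $h_i^k$ may depend on future arrivals.

Fix $\varepsilon\in(0,1)$ and let $K=\lfloor(1-\varepsilon)(9n^2T/(2w))^{1/3}\rfloor$. Set

$$\mu_k=\min\Big\{\frac{\varepsilon T}{2w},\sqrt{\frac{T}{2wk}}\Big\}\quad(1\le k\le K),\qquad \mu_k=0\quad(k>K).$$

Any $l$ of these prices add up to at most $\sqrt{2Tl/w}$. Their total is

$$M=\sum_k\mu_k\sim\sqrt{2TK/w}\sim\sqrt{1-\varepsilon}\,(6nT^2/w^2)^{1/3}. \tag{21}$$

We claim that, for large $n$, every gap satisfies

$$\sum_{k=1}^n\mu_kG^k\le(1+\varepsilon)\sum_{k=1}^nc^k+M\big(G^0-w\sqrt K\big)^+, \tag{22}$$

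where we have dropped the index $i$. By (5), $\mu_k\min\{G^k,2w\}\le\varepsilon c^k$. It remains to bound $\sum_k\mu_k(G^k-2w)^+$. Split the links with $G^k>w$ into maximal intervals.

Take first an interval that ends before link $n$. Let it have $l$ links, and let $\hat G$ be the greatest length of the gap on them. On its last link $G^k\le2w$ by (P1), so $\psi$ vanishes there. By (6) and the inequality of the arithmetic and geometric means, the interval costs at least

$$lT+\psi(\hat G)\ge(\hat G-2w)^+\sqrt{2Tl/w}.$$

This covers its part of the sum.

Take now an interval that contains link $n$. It contributes nothing unless it starts by link $K$, in which case it costs at least $(n-K)T$. By (P1), $G^k\le(G^0-w\sqrt K)^++w(\sqrt K+k)$. For large $n$,

$$\sum_{k\le K}\mu_kw(\sqrt K+k)\le\tfrac13\sqrt{2Tw}\,K^{3/2}+O(K)=\big((1-\varepsilon)^{3/2}+o(1)\big)nT\le(n-K)T .$$

This proves (22).

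Now add (22) over the first $m$ gaps. By (P1), the left side is at least $M(S-Kw)$. Dividing by $S$ and applying the strong law of large numbers gives

$$\mathcal W\ge \frac{M\,(1-e^{-\lambda w\sqrt K})}{1+\varepsilon}.$$

As $\varepsilon$ is arbitrary, (21) yields $\mathcal W\ge(1-o(1))(6nT^2/w^2)^{1/3}$.

#### 5.3.2. A Matching Periodic Rule

The rule uses only the hysteresis values $0$ and $\infty$. Link 1 always uses $0$. By Section 4.2, its open gaps are i.i.d., each equal to $w$ plus an exponential variable, with mean $\gamma=w+\lambda^{-1}$. From now on we count only these gaps. Link 1 numbers the bunches between them and writes the number in their frames, so that each later link knows which gap is starting. Every gap receives hysteresis $0$ unless stated otherwise.

The basic operation is a *sweep*. Take consecutive open gaps, all longer than $w$, that follow a gap in which every link involved sleeps. Call the last of them the *collector*. Give the others successive slots of consecutive links, starting with the gap next to the collector and moving backward in time. Each of these gaps receives hysteresis $\infty$ from the start of its slot onward.

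Suppose that every gap with a slot of $\ell$ links has length at most $\ell w$. Before its slot, the links sleep in this gap and in the open gap preceding it, so it is unchanged and costs $T$ per link. During its slot, (3) and (4) show that it hands $w$ per link to the collector until it closes. Its cost in the slot is at most

$$\sum_{l\ge1}(\ell w-lw)^+\le w\ell^2/2 .$$

We store the silence in gaps whose lengths are close to $T,2T,3T,\dots$ and then sweep them. Put

$$r=\lceil n^{1/6}\rceil,\qquad t=\lceil r\gamma/w+r^{2/3}\rceil,\qquad J=\lceil(6nw/T)^{1/3}\rceil .$$

Let $p_0=1$ and $p_j=\lceil jT/(tw)\rceil$ for $1\le j\le J$, and set $\ell_j=p_jt=jT/w+O(r)$.

A *block* consists of $r$ consecutive gaps. A *period* consists of groups $J,J-1,\dots,0$ in order of time, where group $j$ has $p_j$ blocks. Since $r\gamma\sim tw$, the mean silence in a period is

$$\Lambda=r\gamma\sum_{j=0}^Jp_j\sim TJ^2/2 .$$

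After link 1 come three stages, which occupy $O(n^{2/3})$ links in all.

1. During $t$ links, all gaps of each block except the last receive hysteresis $\infty$.
2. During $\ell_J$ links, each group is swept into its last block, with slots of $t$ links.
3. Groups $1,\dots,J$ are swept into group 0, with a slot of $\ell_j$ links for group $j$.

Every link sleeps in the last gap of a period. Hence periods evolve independently, and each keeps its total silence.

Call a period *good* if each of its blocks holds at most $tw$ of silence. In a good period, stage 1 turns each block into a single gap by (3), and all the sweeps meet their length condition. Its cost is bounded as follows.

- Link 1 and stage 1 cost $O(r\Lambda)$, by (5).
- Stage 2 involves $O(\Lambda/r)$ blocks. Each costs at most $T\ell_J+wt^2/2=O(r^2)$, for a total of $O(r\Lambda)$.
- From stage 3 onward, group 0 costs at most $nT$. Group $j\ge1$ costs at most $T\sum_{1\le l<j}\ell_l+w\ell_j^2/2=T^2j^2/w+O(rJ)$.

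A good period therefore costs at most $nT+T^2J^3/(3w)+O(r\Lambda)$.

By Chernoff's bound, a block exceeds $tw$ with probability at most $e^{-\kappa r^{1/3}}$ for some constant $\kappa>0$. The probability that a period is not good thus decays faster than any power of $n$. Such a period costs at most $n$ times its silence, whose second moment is $O(\Lambda^2)$. By the Cauchy–Schwarz inequality, these periods add $o(1)$ to the mean cost. The renewal reward theorem now gives

$$\mathcal W\le(1+o(1))\Big(\frac{2n}{J^2}+\frac{2TJ}{3w}\Big)+O(r)=(1+o(1))\frac{TJ}{w},$$

which matches Section 5.3.1.

**Theorem 6.** *With Poisson traffic, the least waste over all choices of the $h_i^k$, even those that depend on future arrivals, is*

$$(1+o(1))\Big(\frac{6nT^2}{w^2}\Big)^{1/3}.$$

*It is attained asymptotically by a rule in which $h_i^k\in\{0,\infty\}$ depends only on the link and, periodically, on the number of the bunch just sent.*

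The leading term does not depend on the arrival rate.

### 5.4. Self-Coalescing vs. Pre-Coalescing

The pre-coalescer of [4], with bunch length $B$, acts as an extra hop with no hysteresis, no energy cost and $B$ in place of $w$. Its open gaps equal $B$ plus an exponential variable. If $B\ge w$, links without hysteresis sleep in all of them and leave them unchanged, so

$$\mathcal W=\frac{nT}{B+\lambda^{-1}} .$$

By Theorem 4, the best common hysteresis is worth as much as a pre-coalescer with $B$ of order $\sqrt{n/\ln n}$. By Theorem 6, the best possible use of hysteresis is worth one with $B$ of order $n^{2/3}$, and no more.

In contrast, $B=nw$ keeps the waste below $T/w\le1$ on a path of any length, while only doubling the bound $nw$ on the added delay. No hysteresis policy can match this on long paths.

## 6. Numerical Results

We evaluate the formulas for 10 Gb/s links and 1500-byte frames, with the values $T_S=2.88$ µs, $T_W=4.48$ µs and $d=6$ µs used in [4]. The figures come from (12) and (13), not from simulations or measurements.

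**Table 2.** Time spent in LPI (%) by link $k$

| Load | $h$ (µs) | $k=1$ | $k=2$ | $k=3$ | $k=5$ | $k=10$ | $k\to\infty$ | Any link, $h=0$ |
|---|---|---|---|---|---|---|---|---|
| 5% | 20 | 39.2 | 46.3 | 50.6 | 54.0 | 55.4 | 55.4 | 74.7 |
| 10% | 20 | 18.4 | 27.7 | 34.9 | 44.3 | 53.7 | 56.7 | 60.5 |
| 20% | 20 | 4.1 | 8.5 | 12.5 | 19.9 | 34.3 | 67.7 | 44.3 |
| 50% | 5 | 9.3 | 20.2 | 25.1 | 28.4 | 29.2 | 29.2 | 21.4 |

Table 2 shows that the isolated link model can be far off after very few hops. At a 20% load, the second link already sleeps twice as long as the first. Applying that model to every hop also underestimates the delay. At a 10% load, $D_1\approx2.4$ µs, whereas $D_5\approx26$ µs.

The last row shows hysteresis paying for itself on a short path. The waste of five links is 2.79, against 2.86 without hysteresis. For ten links it is 4.88, against 5.71.

Very long hysteresis times remain harmful on paths of realistic length. By (12), each hop lowers $\omega_k$ by at most $w/(w+L)$. For $h=600$ µs and a 1% load this is below $0.0006$, so such devices still need a pre-coalescer.

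## 7. Conclusions

EEE links with hysteresis coalesce traffic for one another. In the path model studied here, links with a common hysteresis are woken by the same frames, and their sleeping times and delays have closed forms under Poisson traffic. Disabling hysteresis is optimal for one link, but its waste exceeds the optimum by an unbounded factor as the path grows. Constant hysteresis values can bring the waste from linear in $n$ down to $n^{1/2+o(1)}$, and varying values down to order $n^{1/3}$. Neither exponent can be improved.

Our two bounds for one value per link differ by a factor of order $\sqrt{\ln n}$, and we have not closed this gap. The analysis also leaves out cross traffic, timers shorter than $T_S$ and store-and-forward switching of unequal frames. In those cases a gap may shrink even when the link sleeps in it, so new arguments would be needed.
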